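# Mistake Bounds for Linear Function Classes of Small VC-Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how far the statistical capacity of a linear function class limits the number of mistakes of an online learner. Weights and data come from arbitrary subsets of a pair of dual unit balls in $\mathbb{R}^M$, the examples have margin $\gamma$, and the classifiers have VC-dimension at most $v$. Without the last assumption the worst case is linear in $M$. Using entropy numbers we show that, for fixed $v$, a power of $M$ is always saved. With $j=\lfloor 1/\gamma\rfloor$ and constants depending on $\gamma$, the results are:

- a mistake bound of order $(\sqrt v\,M\log M)^{2j/(2j+1)}$ for every norm;
- a mistake bound of order $(vM\log M)^{j/(j+1)}$ for symmetric norms and for unitarily invariant norms on square matrices;
- classes of VC-dimension one, with $\ell_\infty$ weights and $\ell_1$ data, which force of order $M^{j/(j+1)}$ mistakes whenever $1/\gamma$ is not an integer. At these margins the worst-case exponent over symmetric norms is therefore exactly $j/(j+1)$, a step function of $\gamma$;
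- a mistake bound of order $(M\log M)^{2/3}$ for the maximum margin class of any data space of Rademacher type $p>1$, with a constant that also depends on $p$ and the type constant.

For arbitrary norms the exact exponent remains open.

## 1 Introduction

Linear classifiers are analysed both in the statistical framework, where the relevant quantities are VC-dimensions and covering numbers, and in the mistake-bound framework. Williamson, Smola and Schölkopf [15] used entropy numbers to study how the choice of norm affects the first kind of analysis, for the classes

$$\mathcal F^M_{p,q}=\{\mathbf x\mapsto\mathbf w\cdot\mathbf x:\ \|\mathbf w\|_{\ell_p^M}\le1,\ \|\mathbf x\|_{\ell_q^M}\le1\},\qquad \tfrac1p+\tfrac1q\ge1 .$$

They observed that their estimates have the same shape as known mistake bounds, and that Zhang (see [16]) had derived covering numbers from mistake bounds. We take up the opposite implication. Does small statistical capacity force a small mistake bound, and how does the answer depend on the norm?

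Without a bound on the dimension it does not. Thresholds on a line have VC-dimension one and no finite mistake bound, and a Banach space of type 2 need not be superreflexive [11]. In dimension $M$ and at margin $\gamma$, a volume argument gives the bound $M\log(1+1/\gamma)$, and $\mathcal F^M_{\infty,1}$ does force $M$ mistakes. To our knowledge no better dependence on $M$ was known in general, even for VC-dimension one. Discretizing the data and applying Sauer's lemma does not help, because the discretization has exponentially many points.

We prove a bound that is polynomially smaller than $M$ for every norm, every fixed margin and every fixed VC-dimension. For symmetric norms, which cover all the classes $\mathcal F^M_{p,q}$, we determine the worst case. When $1/\gamma$ is not an integer it is

$$M^{\,1-1/\lceil 1/\gamma\rceil}$$

up to a logarithmic factor. The margin thus enters the *exponent*, which jumps at $\gamma=1/2,1/3,1/4,\dots$

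Earlier mistake bounds use either the geometry of particular norms [8, 7, 4, 2] or quantities that are themselves sequential, such as shattered trees and martingale type [7, 12, 14]. Two known ideas enter our argument. One is Zhang's description of a function by a short list of perceptron updates [16]. The other is to cover the weights first by smaller balls of a uniformly convex norm, as Bullins, Guzmán, Martínez-Rubio and Molina [2] do for $\ell_p/\ell_q$ classes. The new step is to alternate such updates with Sauer's lemma on a sequence of time scales.

Section 2 fixes notation and Section 3 gives the basic inequality. Sections 4 and 5 draw its consequences. The proofs are in the appendices.

## 2 Definitions

Logarithms are to base 2 and $|\cdot|$ is the Euclidean norm. The letter $c$ denotes positive constants, which depend only on the parameters shown.

**Definition 1 (Linear class)** *Let $U$ be the unit ball of a norm on $\mathbb R^M$ and $U^*$ the unit ball of the dual norm. For nonempty sets $W\subseteq U$ and $X\subseteq U^*$, the* linear class $\mathcal F(W,X)$ *consists of the functions $\mathbf x\mapsto\mathbf w\cdot\mathbf x$ on $X$, with $\mathbf w\in W$. We call $\mathcal F(U,U^*)$ the* maximum margin class.

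No convexity of $W$ or $X$ is assumed. Every class of $[-1,1]$-valued functions that spans an $M$-dimensional space has this form: give the span the supremum norm and let $X$ be the point evaluations.

A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates. A norm on $n\times n$ matrices is *unitarily invariant* if it is a symmetric norm of the singular values; in this case $M=n^2$. By Hölder's inequality, each $\mathcal F^M_{p,q}$ is a linear class for a symmetric norm, also when $p<1$ or $q<1$.

**Definition 2 (Mistake bound)** *In round $t$ a learner sees $\mathbf x_t\in X$, predicts a label, and is told $y_t\in\{\pm1\}$. For $0<\gamma\le1$, $\operatorname{Mist}_\gamma(\mathcal F)$ is the least number of mistakes that a deterministic learner can guarantee on all finite sequences for which some $\mathbf w\in W$ satisfies $y_t\,\mathbf w\cdot\mathbf x_t\ge\gamma$ for every $t$.*

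**Definition 3 (Shattered tree)** *The* nodes *of the tree of depth $k$ are the $\pm1$ strings of length less than $k$. The class* $\gamma$-shatters *this tree if there are $\mathbf x_u\in X$ for all nodes $u$, and $\mathbf w_\omega\in W$ for all $\omega\in\{\pm1\}^k$, such that*

$$\omega_{t+1}\;\mathbf w_\omega\cdot\mathbf x_{(\omega_1,\dots,\omega_t)}\ge\gamma\qquad(0\le t<k).\tag{1}$$

The next lemma is standard. Its first part is due to Littlestone [7].

**Lemma 4 (Mistakes and Trees)** *$\operatorname{Mist}_\gamma(\mathcal F)$ is the largest depth of a $\gamma$-shattered tree, and it is at most $M\log(1+1/\gamma)$.*

**Definition 5 (Measures of capacity)** *$\operatorname{VC}(\mathcal F)$ is the VC-dimension of the sets $\{\mathbf x\in X:f(\mathbf x)>0\}$, $f\in\mathcal F$. The* uniform covering number $\mathcal N^m(\epsilon,\mathcal F)$ *is the maximum, over samples of $m$ points of $X$, of the number of $\ell_\infty^m$ balls of radius $\epsilon$ needed to cover the restriction of $\mathcal F$ to the sample. The* dyadic entropy number $e_b(A)$ *of a bounded set $A\subset\mathbb R^M$ is the least radius for which $2^{b-1}$ closed Euclidean balls cover $A$.*

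## 3 Mistake Bounds via Entropy Numbers

All our upper bounds come from one inequality. The norm enters it only through a product of two entropy numbers, one for the weights and one for the data.

**Theorem 6 (Trees and Entropy Numbers)** *Let $\mathcal F=\mathcal F(W,X)$ be a linear class, $0<\gamma\le1$ and $v\in\mathbb N$. Assume one of the following.*

*(a) $\operatorname{VC}(\mathcal F)\le v$. In this case put $j=\lfloor1/\gamma\rfloor$ and $\delta=(j+1)\gamma-1$.*

*(b) For some $0<\epsilon<\gamma$ and all $m$, $\mathcal N^m(\epsilon,\mathcal F)\le(2m)^v$. In this case put $j=1$ and $\delta=\gamma-\epsilon$.*

*Suppose that $\mathcal F$ $\gamma$-shatters the tree of depth $k$, where $k\ge16$ is a power of two, and that $D\ge k$ satisfies*

$$e_{k/4}(W)^2\,e_b(X)^2\le D/b\qquad\text{for all integers }1\le b\le k/4.\tag{2}$$

*Then*

$$k^{j+1}\le16\left(2^{13}j^4\,vD/\delta^2\right)^j.\tag{3}$$

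The proof, in Appendix B, shows that otherwise every path through the tree could be described in fewer than $k$ bits. By Sauer's lemma it is cheap to describe the signs of the target function on a net of the data. This places its value at each net point in an interval of length 1. A few perceptron updates carry these intervals from the net to the points that may be met in the near future.

A label is still in doubt only if its interval contains $[-\gamma,\gamma]$. For such a point, knowing the sign shortens the interval by at least $\gamma$. We therefore take a net of the doubtful points and repeat on a shorter time scale. After $j$ stages the intervals have length about $1-(j-1)\gamma<2\gamma$, and no label is in doubt.

### 3.1 Entropy Numbers of Dual Balls

To use Theorem 6 we need (2). Replacing $(W,X)$ by $(T^{-1}W,T^\top X)$, with $T$ invertible, leaves the class unchanged, so we may choose coordinates.

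**Lemma 7 (Product Bounds for Dual Balls)** *In suitable coordinates the following hold for all integers $a\ge b\ge1$.*

1. *For every norm, $e_a(U)^2e_b(U^*)^2\le c\,M^2\log^2(2M)/(ab)$.*
2. *For a symmetric or unitarily invariant norm, $e_a(U)^2e_b(U^*)^2\le c\,(1+M\log(2M)/b)$.*

Part 1 combines two classical results on convex bodies, and part 2 is elementary. See Appendix C.

## 4 Dimensionality and Margin

Section 4.1 treats arbitrary norms. Section 4.2 gives the sharper bounds for symmetric norms, together with matching examples.

### 4.1 Arbitrary Norms

**Theorem 8 (Mistake Bound for Any Norm)** *Let $\mathcal F$ be a linear class in dimension $M$ with $\operatorname{VC}(\mathcal F)\le v$, where $v\ge1$. Let $0<\gamma\le1$ and $j=\lfloor1/\gamma\rfloor$. Then*

$$\operatorname{Mist}_\gamma(\mathcal F)\le c(\gamma)\left(\sqrt v\,M\log2M\right)^{\frac{2j}{2j+1}}.\tag{4}$$

A maximum margin class has VC-dimension $M$, so its capacity is better measured by covering numbers. A bound at one scale below the margin suffices, and the exponent then does not depend on the margin.

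**Theorem 9 (Covering Numbers at a Single Scale)** *Let $\mathcal F$ be a linear class in dimension $M$, let $0<\epsilon<\gamma\le1$ and $v\in\mathbb N$. If $\mathcal N^m(\epsilon,\mathcal F)\le(2m)^v$ for all $m$, then*

$$\operatorname{Mist}_\gamma(\mathcal F)\le c(\gamma,\epsilon)\,v^{1/3}(M\log2M)^{2/3}.\tag{5}$$

Bounds of the Maurey–Carl kind have exactly the form assumed here. Recall that a space has Rademacher type $p$ with constant $\tau$ if $\mathbb E\|\sum_i\pm\mathbf x_i\|\le\tau(\sum_i\|\mathbf x_i\|^p)^{1/p}$ for all finite sequences, the signs being independent and uniform.

**Corollary 10 (Maximum Margin Classes)** *Suppose the space with unit ball $U^*$ has Rademacher type $p>1$ with constant $\tau$. Then*

$$\operatorname{Mist}_\gamma(\mathcal F(U,U^*))\le c(p,\tau,\gamma)\,(M\log2M)^{2/3}.$$

### 4.2 Symmetric Norms

**Theorem 11 (Mistake Bound for Symmetric Norms)** *In the setting of Theorem 8, suppose the norm is symmetric or unitarily invariant. Then*

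$$\operatorname{Mist}_\gamma(\mathcal F)\le c(\gamma)\,(vM\log2M)^{\frac j{j+1}}.\tag{6}$$

*For these norms the right side of (5) may be replaced by $c(\gamma,\epsilon)(vM\log2M)^{1/2}$.*

The next theorem shows that the steps in the exponent are real.

**Theorem 12 (Lower Bound in $\mathcal F^M_{\infty,1}$)** *Let $j,m\in\mathbb N$ and $0<\gamma<\frac m{(j+1)m-1}$. There is $c=c(j,m,\gamma)$ such that for every integer $r\ge2$ some linear class $\mathcal F$, with weights in the unit ball of $\ell_\infty^M$ and data in the unit ball of $\ell_1^M$, satisfies*

$$M\le c\,r^{jm+1},\qquad\operatorname{VC}(\mathcal F)\le c\,r^{m-1},\qquad\operatorname{Mist}_\gamma(\mathcal F)\ge r^{jm}.\tag{7}$$

*If $m=1$, then $\operatorname{VC}(\mathcal F)=1$.*

For $m=1$ the condition on the margin is simply $\gamma<1/j$. This gives the exact exponent.

**Corollary 13 (The Exponent as a Function of the Margin)** *Fix $v\ge1$ and $0<\gamma<1$ with $1/\gamma\notin\mathbb N$, and put $j=\lfloor1/\gamma\rfloor$. Let $K(M)$ be the largest value of $\operatorname{Mist}_\gamma(\mathcal F)$ over all linear classes with $\operatorname{VC}(\mathcal F)\le v$ and a symmetric norm on $\mathbb R^M$. Then*

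$$c(\gamma)\,M^{\frac j{j+1}}\le K(M)\le c(\gamma,v)\,(M\log2M)^{\frac j{j+1}}.$$

The worst-case exponents of $M$ for bounded VC-dimension are as follows.

| Margin | Symmetric norms | Arbitrary norms |
|---|---|---|
| $1/2<\gamma<1$ | $1/2$ | between $1/2$ and $2/3$ |
| $1/3<\gamma<1/2$ | $2/3$ | between $2/3$ and $4/5$ |
| $1/4<\gamma<1/3$ | $3/4$ | between $3/4$ and $6/7$ |
| $\frac1{j+1}<\gamma<\frac1j$ | $1-\frac1{j+1}$ | between $1-\frac1{j+1}$ and $1-\frac1{2j+1}$ |

The case $m\ge2$ of Theorem 12 concerns the dependence on $v$. The interval $\frac1{j+1}<\gamma<\frac m{(j+1)m-1}$ is nonempty, and on it (7) matches (6) up to the logarithm, with $v$ a positive power of $M$. Hence no smaller exponent of $v$ in (6) is valid on the whole of a step.

## 5 Approximate Rank

The $\epsilon$-*approximate rank* $\operatorname{rank}_\epsilon(A)$ of a $\pm1$ matrix $A$ is the least rank of a real matrix that differs from it by at most $\epsilon$ in each entry. Regard the rows of $A$ as classifiers, and write $\operatorname{Ldim}(A)$ for their optimal mistake bound, the Littlestone dimension. Theorem 8 relates these two quantities to the VC-dimension.

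Let $A_k$ be the matrix with rows $\omega\in\{\pm1\}^k$ and columns the nodes $u$, whose entry is $+1$ exactly when $(u,+1)$ is a prefix of $\omega$.

**Corollary 14 (Approximate Rank of VC Classes)** *Let $0\le\epsilon<1/3$. If a $\pm1$ matrix $A$ has VC-dimension at most $v\in\mathbb N$ and $M=\operatorname{rank}_\epsilon(A)$, then*

$$\operatorname{Ldim}(A)\le c(\epsilon)\,v^{1/3}(M\log2M)^{2/3}.$$

*In particular $\operatorname{rank}_\epsilon(A_k)\ge c(\epsilon)k^{3/2}/\log2k$. On the other hand, for each $j\in\mathbb N$ there is $\epsilon_j<1$ such that $\operatorname{rank}_{\epsilon_j}(A_k)\le c(j)k^{1+1/j}$ for all $k$.*

The usual lower bounds, by counting rows or by the squared factorization norm [6], give at most order $k$ for $A_k$. The corollary also shows that replacing one constant error by another can change the approximate rank by a power.

## 6 Conclusions

A fixed bound on the VC-dimension, or a fixed polynomial bound on the covering numbers at one scale below the margin, makes the mistake bound of a linear class polynomially smaller than its dimension. This holds for every norm. For symmetric norms and bounded VC-dimension we found the exact worst-case exponent at all margins other than the reciprocals of integers.

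We have not determined the exponent at those exceptional margins, or for arbitrary norms, where our two bounds on the saving differ by a factor of less than two. The first open case is whether $2/3$ can be replaced by $1/2$ when $\gamma>1/2$. The learner that attains our bounds is Littlestone's optimal algorithm, and we make no claim about computational efficiency.

## A Proofs

Theorem 6, Lemma 7 and Theorem 12 are proved in Appendices B, C and D respectively.

**Proof (Lemma 4)** Given a shattered tree, an adversary can walk down it and contradict every prediction.

Conversely, assign to each subset of $W$ the largest depth of a tree it shatters, with depth $-1$ for the empty set. The learner keeps the set of weights that have margin $\gamma$ on the examples so far. A new point defines two subsets, one for each label. They cannot both retain the full depth, since joining their trees would give a deeper one. If the learner predicts the label whose subset has the larger depth, every mistake lowers the depth.

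Finally, if two paths $\omega,\omega'$ part at the node $u$, then $|(\mathbf w_\omega-\mathbf w_{\omega'})\cdot\mathbf x_u|\ge2\gamma$. So the sets $\mathbf w_\omega+\gamma U$ have disjoint interiors and lie in $(1+\gamma)U$. Comparing volumes gives $2^k\le(1+1/\gamma)^M$. ∎

**Proof (Theorems 8, 9 and 11)** We may assume that $v$ is an integer and that $\operatorname{Mist}_\gamma(\mathcal F)\ge16$. Let $k$ be the largest power of two not exceeding $\operatorname{Mist}_\gamma(\mathcal F)$. By Lemma 4 the tree of depth $k$ is shattered and $k\le c(\gamma)M$.

For an arbitrary norm, Lemma 7(1) shows that (2) holds with

$$D=k+cM^2\log^2(2M)/k\le c(\gamma)M^2\log^2(2M)/k.$$

Substituting in (3) gives $k^{2j+1}\le c(\gamma,\delta)\,(vM^2\log^22M)^j$. This is (4) in case (a) and (5) in case (b).

For a symmetric or unitarily invariant norm, Lemma 7(2) allows

$$D=c\,(k+M\log2M)\le c(\gamma)M\log2M.$$

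Then $k^{j+1}\le c(\gamma,\delta)(vM\log2M)^j$, which gives both claims of Theorem 11. ∎

**Proof (Corollary 10)** Let $\mathbf x_1,\dots,\mathbf x_m\in U^*$ and let $P$ be their absolutely convex hull. Write $N(A,B)$ for the number of translates of $B$ needed to cover $A$. The Maurey–Carl theorem [3] gives

$$\log N(P,\rho U^*)\le c(p,\tau,\rho)\log2m\qquad(\rho>0).$$

By Pisier's theorem [9], the $K$-convexity constant of the data space is bounded in terms of $p$ and $\tau$. The duality theorem for $K$-convex spaces [1, Theorem 5] then provides $c_1,c_2$, depending only on $p$ and $\tau$, such that

$$\log N(U,c_1\rho P^\circ)\le c_2\log N(P,\rho U^*),$$

where $P^\circ=\{\mathbf w:\max_i|\mathbf w\cdot\mathbf x_i|\le1\}$. Taking $c_1\rho=\gamma/2$ shows that Theorem 9 applies with $\epsilon=\gamma/2$ and $v=c(p,\tau,\gamma)$. ∎

**Proof (Corollary 13)** The upper bound is (6). For the lower bound note that $\gamma<1/j$. Apply Theorem 12 with $m=1$ and the largest $r$ for which $cr^{j+1}\le M$, and pad the vectors with zeros. If no $r\ge2$ qualifies, then $M\le c(\gamma)$, and it suffices to note that $K(M)\ge1$. ∎

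**Proof (Corollary 14)** Let $B$ have rank $M$ and approximate $A$ within $\epsilon$. The rows of $B/(1+\epsilon)$ form a linear class in dimension $M$ with the same signs as $A$. All their values have modulus at least $\gamma=(1-\epsilon)/(1+\epsilon)>1/2$. Hence Theorem 8 applies with $j=1$.

The matrix $A_k$ has Littlestone dimension $k$. Its VC-dimension is one, because the sets of rows on which two columns are positive are nested or disjoint. This gives the lower bound on its approximate rank.

For the upper bound use Appendix D with $m=1$, $\gamma=1/(2j)$ and $r=\max(2,\lceil k^{1/j}\rceil)$. The matrix $(\mathbf w_\omega\cdot\mathbf x_u)$ constructed there has rank at most $c(j)r^{j+1}$ and sign pattern $A_{r^j}$. By the case analysis following (10), its entries have modulus between a positive constant $c(j)$ and 1. Since $A_k$ is a submatrix of $A_{r^j}$, the claim follows. ∎

## B Encoding a Path

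In this appendix we prove Theorem 6. We treat case (a) first.

**Parameters.** Put $\eta=\delta/(4j)$ and

$$R_0=\frac{256\,j^2vD}{\eta^2k}=\frac{2^{12}j^4vD}{\delta^2k}.$$

Let $R$ be the power of two in $[R_0,2R_0)$. Since $D\ge k$ and $0<\delta\le1$, we have $R\ge\max(2,jv)$.

Suppose (3) fails. Then $k>16R^j$, so the numbers

$$\ell_i=k/R^i\qquad(0\le i\le j)$$

are powers of two with $\ell_j\ge16$. For $0\le i<j$ put $b_i=\lfloor\ell_i/(4jv)\rfloor$. For these $i$ we have $\ell_i\ge16R\ge4jv$, and therefore

$$1\le b_i\le k/4,\qquad b_i\ge\ell_i/(8jv).\tag{8}$$

Fix a shattered tree of depth $k$, known to both an encoder and a decoder. The encoder holds a path $\omega$. Write $\mathbf w=\mathbf w_\omega$ and $f(u)=\mathbf w\cdot\mathbf x_u$. All choices below are made by rules agreed in advance.

**Windows.** At time $t\in\{0,\dots,k-1\}$ the decoder will know $\omega_1,\dots,\omega_t$. If $\ell_i$ divides $t$, a new *window of level $i$* begins. It consists of the nodes that have $(\omega_1,\dots,\omega_t)$ as a prefix and have length less than $t+\ell_i$.

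Such a window has fewer than $2^{\ell_i}$ nodes, and for $i\ge1$ it is contained in the current window of level $i-1$. There are $k/\ell_i$ windows of level $i$ along the path.

Certain nodes in a window of level $i$ will be called $i$-*doubtful*. For each of them the decoder will know an interval $I_i(u)$ containing $f(u)$. The only window of level 0 is the whole tree. All its nodes are 0-doubtful, with $I_0(u)=[-1,1]$.

**The message.** The encoder first uses $k/4$ bits to name a point $\mathbf w_0$ of a fixed cover of $W$, with $|\mathbf w-\mathbf w_0|\le e_{k/4}(W)$. Both sides set $\boldsymbol\theta_1=\dots=\boldsymbol\theta_j=\mathbf w_0$. These vectors are updated below and are never reset.

At each time $t$, the windows that begin are processed in increasing order of level. A window of level $i$ goes through the following two steps in order.

*Transfer step (if $i\ge1$).* By the sign step of the enclosing window, each $(i-1)$-doubtful node $u$ of the new window has a representative $\hat u$, and the decoder knows an interval $J_{i-1}(\hat u)$ containing $f(\hat u)$. The vector $\mathbf z_u=\mathbf x_u-\mathbf x_{\hat u}$ satisfies $|\mathbf z_u|\le2e_{b_{i-1}}(X)$.

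Suppose that for one of these nodes and some sign $\sigma$,

$$\sigma\,(\mathbf w-\boldsymbol\theta_i)\cdot\mathbf z_u>\eta .$$

Then the encoder sends the bit 1, followed by $u$ and $\sigma$, and both sides add $\sigma\eta\,\mathbf z_u/|\mathbf z_u|^2$ to $\boldsymbol\theta_i$. This is repeated until no such node remains, when the encoder sends the bit 0. At that point

$$I_i(u):=J_{i-1}(\hat u)+\boldsymbol\theta_i\cdot\mathbf z_u+[-\eta,\eta]$$

contains $f(u)$ for every $(i-1)$-doubtful node $u$ of the window. Such a node is declared $i$-doubtful if $I_i(u)\supseteq[-\gamma,\gamma]$.

*Sign step (if $i<j$).* Partition $X$ into at most $2^{b_i-1}$ cells of diameter at most $2e_{b_i}(X)$, and group the $i$-doubtful nodes $u$ of the window by the cell containing $\mathbf x_u$. Choose one representative from each nonempty group.

By Sauer's lemma [13], the class has at most $(2^{b_i-1}+1)^v\le2^{vb_i}$ sign patterns on the representatives. The encoder sends the pattern of $f$ in $vb_i$ bits. For a representative $u$, let $J_i(u)$ be $I_i(u)\cap[0,\infty)$ if $f(u)>0$, and $I_i(u)\cap(-\infty,0]$ otherwise.

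**Decoding.** The intervals $J_0$ have length 1. A transfer step adds $2\eta$ to the length. A sign step at level $i\ge1$ removes at least $\gamma$, because the representatives are $i$-doubtful. Hence every interval $I_j(u)$ has length at most

$$1-(j-1)\gamma+2j\eta=2\gamma-\delta/2<2\gamma,$$

and no node is $j$-doubtful.

The node $u=(\omega_1,\dots,\omega_t)$ lies in the current window of every level. Let $i\ge1$ be the first level at which it is not doubtful. Then $I_i(u)$ contains $f(u)$ but does not contain $[-\gamma,\gamma]$, so it meets at most one of $(-\infty,-\gamma]$ and $[\gamma,\infty)$. By (1) this determines $\omega_{t+1}$. By induction the decoder recovers $\omega$.

**Length of the message.** An update of $\boldsymbol\theta_i$ decreases $|\mathbf w-\boldsymbol\theta_i|^2$ by

$$\frac{2\eta\sigma(\mathbf w-\boldsymbol\theta_i)\cdot\mathbf z_u-\eta^2}{|\mathbf z_u|^2}>\frac{\eta^2}{4e_{b_{i-1}}(X)^2}.$$

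In particular every transfer step terminates. By (2) and (8), the number of updates of $\boldsymbol\theta_i$ along the entire path is at most

$$\frac{4\,e_{k/4}(W)^2e_{b_{i-1}}(X)^2}{\eta^2}\le\frac{4D}{\eta^2b_{i-1}}\le\frac{32\,jvD}{\eta^2\ell_{i-1}}.\tag{9}$$

Each update costs $\ell_i+2\le2\ell_i$ bits. The message therefore consists of:

- $k/4$ bits for $\mathbf w_0$;
- at most $64j^2vD/(\eta^2R)\le k/4$ bits for the updates;
- at most $\sum_{i=1}^jk/\ell_i\le2k/\ell_j\le k/8$ terminating zeros;
- at most $\sum_{i=0}^{j-1}(k/\ell_i)\,vb_i\le k/4$ bits for the signs.

The total is at most $7k/8$. There are fewer than $2^{7k/8+1}\le2^k$ such messages, yet each of the $2^k$ paths can be recovered from its message. This contradiction proves (3) in case (a).

In case (b) we have $j=1$, and only the sign step changes. There are at most $2^{b_0-1}$ representatives, so $\mathcal F$ has an $\epsilon$-cover on them with at most $2^{vb_0}$ elements. Instead of signs, the encoder sends an element of this cover that is within $\epsilon$ of $f$. The intervals $J_0$ then have length $2\epsilon$, and the intervals $I_1$ have length $2\epsilon+2\eta<2\gamma$. The count of bits is unchanged. ∎

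## C Bounds on $e_a(U)\,e_b(U^*)$

This appendix proves Lemma 7.

### C.1 Arbitrary Norms

Let $\mathbf g$ be a standard Gaussian vector in $\mathbb R^M$, and put $G(A)=\mathbb E\sup_{\mathbf y\in A}\mathbf y\cdot\mathbf g$. We use two facts from [10].

- Sudakov's inequality: $\sqrt b\,e_b(A)\le c\,G(A)$ for every centrally symmetric convex body $A$.
- The theorem of Lewis, Figiel and Tomczak-Jaegermann, combined with Pisier's bound on the $K$-convexity constant: some invertible $T$ satisfies $G(T^{-1}U)\,G(T^\top U^*)\le cM\log2M$.

Applying the first fact to both bodies in the second proves part 1.

### C.2 Symmetric and Unitarily Invariant Norms

Let $n=M$ for vectors and $n=\sqrt M$ for matrices. Write $w_1^*\ge\dots\ge w_n^*$ for the moduli of the entries of $\mathbf w$, or for its singular values. Let $\phi(i)$ be the norm of an element for which $i$ of these equal 1 and the rest vanish.

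The function $\phi(i)$ is nondecreasing and $\phi(i)/i$ is nonincreasing. For $\mathbf w\in U$ we have $w_i^*\le1/\phi(i)$. For $\mathbf x\in U^*$, pairing with an aligned element of norm $\phi(i)$ gives $x_i^*\le\phi(i)/i$.

For $0\le s<n$ put

$$\alpha_s^2=\sum_{s<i\le n}\frac1{\phi(i)^2},\qquad\beta_s^2=\sum_{s<l\le n}\frac{\phi(l)^2}{l^2}.$$

The two monotonicity properties give $\phi(l)/(l\,\phi(i))\le1/\min(i,l)$. Hence

$$\alpha_s^2\beta_s^2\le2n\sum_{i>s}i^{-2}\le\frac{4n}{s+1}.$$

They also give $\alpha_0\le n^{3/2}\alpha_s$ and $\beta_0\le n^{3/2}\beta_s$.

Each $\mathbf w\in U$ is within $\alpha_s$ of an element of Euclidean norm at most $\alpha_0$ that has at most $s$ nonzero entries, or rank at most $s$. We cover these elements by $2^{sL}$ balls of radius $\alpha_s$.

- For vectors, the volume bound gives $\binom ns(3n^{3/2})^s$ balls, so we may take $L=3\log2n$.
- For matrices, write the element as $PQ$, where $P$ is $n\times s$ with operator norm at most 1 and $|Q|\le\alpha_0$. Nets of relative radius $n^{-3/2}/2$ for the two factors give $(5n^{3/2})^{2ns}$ balls, so we may take $L=6n\log2n$.

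The same argument applies to $U^*$. With $s=\min(n-1,\lfloor(b-1)/L\rfloor)$ we obtain $e_b(U)\le2\alpha_s$ and $e_b(U^*)\le2\beta_s$. Either $s+1=n$ or $s+1\ge b/(2L)$, so

$$e_a(U)^2e_b(U^*)^2\le\frac{64n}{s+1}\le64+\frac{128\,nL}b .$$

Since $nL\le6M\log2M$, this proves part 2. ∎

## D The Lower Bound

Here we prove Theorem 12. A data point tests whether a node lies on the path. It does so by splitting the node into blocks and comparing each block by means of an error-correcting code, as in the standard protocol for equality [5].

**Parameters.** Put $n=jm$ and $k=r^n$. The assumption on $\gamma$ says that $\gamma+(n-1)\gamma/m<1$. So we can choose $\lambda$ slightly larger than $\gamma/m$, and then $\eta\in(0,1/4]$, such that

$$\gamma+(n-1)\lambda\le1,\qquad(m-1)\lambda<\gamma<m\lambda(1-\eta).$$

**Blocks.** For $0\le t<k$ and $0\le i\le n$, let $t_i=r^i\lfloor t/r^i\rfloor$. The blocks

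$$B_i(t)=\{t_i+1,\dots,t_{i-1}\}\qquad(1\le i\le n),$$

some of which may be empty, partition $\{1,\dots,t\}$. The block $B_i(t)$ has fewer than $r^i$ elements and equals $B_i(t_{i-1})$.

**Codes.** Let $q=\lceil2/\eta\rceil$ and $N_i=\lceil4r^i/\eta^2\rceil$. There is a map

$$h_i:\{\pm1\}^{r^i}\to\{1,\dots,q\}^{N_i}$$

whose values at any two distinct arguments agree in at most $\eta N_i$ positions. Indeed, by Hoeffding's inequality a random map fails with probability at most $4^{r^i}e^{-N_i\eta^2/2}<1$. We apply $h_i$ to shorter strings after padding them with $+1$.

**The vectors.** The coordinates are the tuples $(i,s,\nu,a)$, where $1\le i\le n$, $s$ is a multiple of $r^{i-1}$ in $[0,k)$, $1\le\nu\le N_i$ and $1\le a\le q$. Their number is

$$M=\sum_{i=1}^nr^{n-i+1}N_i\,q\le c\,r^{n+1}.$$

The entry of $\mathbf w_\omega$ at $(i,s,\nu,a)$ is $-1$ unless $a=h_i(\omega|_{B_i(s)})_\nu$. In that case it is $\omega_{s+1}$ if $i=1$, and $0$ if $i\ge2$.

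For a node $u$ of length $t$, the vector $\mathbf x_u$ is supported on the coordinates $(i,t_{i-1},\nu,h_i(u|_{B_i(t)})_\nu)$. Its entries there are $\gamma/N_1$ for $i=1$ and $\lambda/N_i$ for $i\ge2$. Thus $\|\mathbf w_\omega\|_\infty\le1$ and $\|\mathbf x_u\|_1=\gamma+(n-1)\lambda\le1$.

Let $d_i$ be the fraction of positions in which $h_i(u|_{B_i(t)})$ and $h_i(\omega|_{B_i(t)})$ differ. It is zero if $u$ and $\omega$ agree on $B_i(t)$, and lies in $[1-\eta,1]$ otherwise. We have

$$\mathbf w_\omega\cdot\mathbf x_u=\gamma\big((1-d_1)\,\omega_{t+1}-d_1\big)-\lambda\sum_{i=2}^nd_i.\tag{10}$$

If $u$ is a prefix of $\omega$, this equals $\gamma\omega_{t+1}$. So the tree of depth $k=r^{jm}$ is $\gamma$-shattered.

**The VC-dimension.** The sign of (10) is determined by three cases.

- If $\omega_{t+1}=-1$, or $u$ and $\omega$ disagree on $B_1(t)$, then (10) is at most $-\gamma/2$.
- If they disagree on at least $m$ of the other blocks, it is at most $\gamma-m\lambda(1-\eta)<0$.
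- Otherwise it is at least $\gamma-(m-1)\lambda>0$.

For $E\subseteq\{2,\dots,n\}$ with $m-1$ elements, put

$$Q_E(t)=\{t+1\}\cup\bigcup_{i\notin E}B_i(t),$$

and let $C_E(u)$ be the set of paths that agree with $(u,+1)$ on $Q_E(t)$. Then $\mathbf w_\omega\cdot\mathbf x_u>0$ exactly when $\omega\in C_E(u)$ for some $E$.

Fix $E$, and call the coefficient of $r^{i-1}$ in the base $r$ expansion of $t$ its $i$th digit. Sort the nodes into $d=r^{m-1}$ groups according to the digits of their length in the positions $E$.

Suppose $t<t'$ are lengths from the same group, and let $i$ be the highest position in which their digits differ. Then $i\notin E$. The blocks above level $i$ are the same for $t$ and $t'$, and $B_i(t')$ contains $\{t_i+1,\dots,t+1\}$. Hence $Q_E(t)\subseteq Q_E(t')$.

It follows that for any two nodes $u,u'$ in one group, including nodes of equal length, the sets $C_E(u)$ and $C_E(u')$ are nested or disjoint. So the classifiers $u\mapsto\mathbf 1[\omega\in C_E(u)]$ cannot shatter two nodes of one group, and their VC-dimension is at most $d$.

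If $m=1$, the only choice is $E=\emptyset$, and $\operatorname{VC}(\mathcal F)=1$. In general there are at most $2^n$ sets $E$. If $\mathcal F$ shatters $N\ge d$ points, Sauer's lemma gives $2^N\le(eN/d)^{d\,2^n}$, and hence $N\le c(n)\,d$. This proves (7). ∎
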